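\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\title{A note on the copy and time complexity of learning\\ states with low stabilizer rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tomography, to infidelity $\eps$, of $n$-qubit states that are linear combinations of at most $k$ stabilizer states. The best known protocol with running time polynomial in $n$ uses $\poly(n,1/\eps)\,2^{O(\sqrt{k\log k})}$ copies and time. We reduce each of these costs. Our first protocol uses $O(nk/\eps)+\poly(k/\eps)$ copies, where the first term is optimal, and $\poly(n,k,1/\eps)$ gates. It outputs a state of stabilizer rank at most $k$ after classical processing in time $\poly(n)\,2^{\poly(k,\log(1/\eps))}$. Our second protocol runs in total time $\poly(n,1/\eps)\,2^{O(\sqrt{k\log\log k})}$. It follows from a new bound of $2^{O(\sqrt{k\log\log k})}$ on the stabilizer extent of these states.
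\end{abstract}

\section{Introduction}\label{sec:intro}
An $n$-qubit state has stabilizer rank at most $k$ if it can be written as
$$
\psi=\sum_{i=1}^k c_i\phi_i ,
$$
with arbitrary complex coefficients $c_i$ and stabilizer states $\phi_i$ that may overlap. Such decompositions come from the classical simulation of quantum circuits~\cite{BSS,BG,BBC}. Here we ask how many copies, and how much time, it takes to learn $\psi$ when the decomposition is unknown.

Polynomial-time protocols exist for $k=1$~\cite{Mon} and for states with a large stabilizer group~\cite{GIKL}. For general $k$, the known protocols go through the stabilizer extent $\xi(\psi)$, the least value of $\sum_i|c_i|$ over decompositions of any length. States of extent $\xi$ can be learned with $\poly(n,\xi,1/\eps)$ copies and time~\cite{AD,ADGG}. After the qualitative result of~\cite{MT}, the extent of a rank-$k$ state was bounded by $k^{O(k)}$ by Kalra and Sinha~\cite{KS}, by $2^{O(k)}$ by Dutt~\cite{Dutt}, and by $2^{O(\sqrt{k\log k})}$ by Sinha and Lovitz~\cite{SL}. The resulting copy bounds are all superpolynomial in $k$. A standard use of classical shadows~\cite{HKP} needs only $\poly(n,k,1/\eps)$ copies, but it searches through $2^{O(kn^2)}$ spans. Can one have polynomially many copies together with time polynomial in $n$? We show that one can, with the optimal leading term and with an output of the promised rank.

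\begin{theorem}\label{thm:copies}
Let $\eps,\delta\in(0,1)$ and $k\in\mathbb N$. Given copies of an $n$-qubit state $\psi$ of stabilizer rank at most $k$, one can find, with probability at least $1-\delta$, a linear combination $\phi$ of at most $k$ stabilizer states with $\|\phi\|=1$ and $|\la\psi|\phi\ra|^2\ge1-\eps$. The algorithm uses
$$
\big(O(nk/\eps)+\poly(k/\eps)\big)\log(2/\delta)
$$
copies, $\poly(n,k,1/\eps,\log(1/\delta))$ gates, and $\poly(n,\log(1/\delta))\,2^{\poly(k,\log(1/\eps))}$ classical time.
\end{theorem}

Proposition~\ref{prop:lower} shows that $\Omega(nk/\eps)$ copies are needed even with unlimited time. Our second result improves the running time of~\cite{Dutt,SL}.

\begin{theorem}\label{thm:time}
Let $\eps,\delta\in(0,1)$ and $k\ge4$. An $n$-qubit state of stabilizer rank at most $k$ can be learned to fidelity $1-\eps$, with probability at least $1-\delta$, using $\poly(n,1/\eps,\log(1/\delta))\,2^{O(\sqrt{k\log\log k})}$ time and copies.
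\end{theorem}

It rests on the following inequality.

\begin{theorem}\label{thm:extent}
Every vector $\psi$ of stabilizer rank at most $k$, where $k\ge4$, has $\xi(\psi)\le2^{O(\sqrt{k\log\log k})}\|\psi\|$.
\end{theorem}

Theorems~\ref{thm:copies} and~\ref{thm:time} use different algorithms. Neither achieves total time $\poly(n,k,1/\eps)$, which was asked for in~\cite{Dutt} and remains open.

\section{Proof of main results}\label{sec:proof}
\subsection{Preliminaries}

\paragraph{Notation.}
Logarithms are binary. A \emph{code} $K$ is the subspace fixed by an abelian group $G_K$ of signed Hermitian Paulis with $-I\notin G_K$. Its projector is $P_K=\Exp_{g\in G_K}g$, and we put $h(K)=\log\dim K$. A stabilizer state is also regarded as a code with $h=0$. The smallest code containing $K$ and $K'$ is denoted $K\vee K'$, and its group is $G_K\cap G_{K'}$. Define
$$
\Delta(K'|K)=h(K\vee K')-h(K)=\log\,[G_K:G_K\cap G_{K'}].
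$$
The joint eigenspaces of $G_K$ are the \emph{sectors} of $K$. A code $K'\supseteq K$ is a sum of $2^{\Delta(K'|K)}$ of them.

\begin{fact}\label{fact:codes}
Let $K,K'$ be codes and $\theta$ a stabilizer state.
\begin{enumerate}[(a)]
\item $P_K\theta$ is a scalar multiple of a stabilizer state in $K$, and $\|P_K\theta\|\le2^{-\Delta(\theta|K)/2}$.
\item Enlarging $K$ does not increase $\Delta(K'|K)$.
\item $h(K\vee K')\le h(K)+h(K')+\Delta(\theta|K)+\Delta(\theta|K')$.
\end{enumerate}
\end{fact}
\begin{proof}
The first part of (a) is the usual update rule for Pauli measurements. For the second, $\la\theta|g|\theta\ra$ equals $1$ for $g\in G_\theta$ and is $0$ or $-1$ otherwise. In (b), passing to a subgroup of $G_K$ cannot increase the index. By (b),
$$
h(K\vee K')\le h(K\vee\theta)+\Delta(K'|\theta)=h(K\vee\theta)+h(K'\vee\theta),
$$
which is (c).
\end{proof}

\paragraph{Stabilizer rank and extent.}
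As in~\cite{Dutt}, $\xi$ is the unsquared $\ell_1$ quantity, so it is a norm. Each sector has an orthonormal basis of stabilizer states. By Cauchy--Schwarz, a vector $v$ in a sum of $N$ sectors of $K$ therefore satisfies
\begin{equation}\label{eq:dim}
\xi(v)\le\sqrt{N2^{h(K)}}\,\|v\|.
\end{equation}

\begin{theorem}[\cite{AD,ADGG}]\label{thm:adgg}
An $n$-qubit state with $\xi(\psi)\le\xi$ can be learned to fidelity $1-\eps$, with probability at least $1-\delta$, using $\poly(n,\xi,1/\eps,\log(1/\delta))$ time and copies.
\end{theorem}

\paragraph{Pauli labels and sampling.}
Up to sign, the Hermitian Paulis are $W_x$ for $x\in\F_2^{2n}$. We write $A^\perp$ for the symplectic complement of a subspace $A$. The subspace is \emph{isotropic} if $A\subseteq A^\perp$, and \emph{Lagrangian} if $A=A^\perp$. The sectors of an isotropic $A$ are the joint eigenspaces of the $W_x$, $x\in A$. Let $\rk(A,B)=\dim A-\dim(A\cap B^\perp)$ be the rank of the symplectic pairing between $A$ and $B$.

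\begin{fact}\label{fact:rank}
Let $\Pi,\Pi'$ project onto sectors of isotropic spaces $S,S'$. Then
$$
\|\Pi\Pi'\|\le2^{-\rk(S,S')/2},\qquad \dim(S\cap S')\ge\dim S+\dim S'-n-\rk(S,S').
$$
\end{fact}
\begin{proof}
In $\Pi\Pi'\Pi=\Exp_{y\in S'}[\pm\Pi W_y\Pi]$ only the terms with $y\in S^\perp$ survive. The second bound holds because $(S\cap S'^\perp)+S'$ is isotropic and so has dimension at most $n$.
\end{proof}

We use three standard measurements on a pure state $\psi$.
\begin{itemize}
\item \emph{Bell difference sampling}~\cite{Mon,GNW,GIKL} uses four copies to sample from a distribution $\mu$ on $\F_2^{2n}$. It satisfies $\mu(x)\le2^{-n}$ for all $x$, and $\mu(S^\perp)=\Exp_{y\in S}\la\psi|W_y|\psi\ra^4$ for all subspaces $S$. By Jensen's inequality, $\mu(S^\perp)\ge p^4$ if $S$ is isotropic and one of its sectors has probability $p$.
\item A \emph{Bell measurement} on two copies measures all the $W_y\otimes W_y$ at once. For isotropic $A$ with sector probabilities $p_\sigma$, put $\kappa(A)=\Exp_{y\in A}\la\psi|W_y|\psi\ra^2=\sum_\sigma p_\sigma^2$. By Hoeffding's inequality, $O(\alpha^{-2}\log(2N/\delta))$ copies estimate $N$ such values within $\alpha$, with probability $1-\delta$.
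\item \emph{Classical shadows}~\cite{HKP} estimate the expectations of $N$ Hermitian operators $O$ with $\operatorname{tr}O^2\le1$ within $\alpha$, with probability $1-\delta$, from $O(\alpha^{-2}\log(2N/\delta))$ random Clifford measurements. The estimator is a median of means of $(2^n+1)\la\theta|O|\theta\ra-\operatorname{tr}O$ over the observed stabilizer states $\theta$.
\end{itemize}

\begin{fact}\label{fact:fill}
Fix a distribution on a binary vector space and an affine subspace $U$ of dimension at most $t$, where $t\ge1$. Draw $\lceil Ct/p\rceil$ samples, for a large enough absolute constant $C$, and let $U'$ be the affine span of those in $U$. Then $U\setminus U'$ has mass at most $p$, except with probability $2^{-t}$.
\end{fact}
\begin{proof}
While the missing mass exceeds $p$, each sample enlarges the span with probability at least $p$. The span can grow at most $t+1$ times, so a Chernoff bound applies.
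\end{proof}

\subsection{Upper bound on stabilizer extent}
We follow the plan of Sinha and Lovitz~\cite{SL}: group the terms into codes, until either the groups are nearly orthogonal or one group is large enough to be projected away. They spend $O(\log k)$ logical qubits for each term added to a group. To reduce this to $O(\log\log k)$, we let a group consist of many codes around a common core, and we test orthogonality one stabilizer state at a time.

\begin{lemma}\label{lem:test}
Let $K_1,\dots,K_p$ be codes with $h(K_i)\le H$, divided into clusters so that projectors in the same cluster commute. Write $j\not\sim i$ if $K_j$ and $K_i$ are in different clusters. Suppose that
\begin{equation}\label{eq:test}
\sum_{j\not\sim i}2^{-\Delta(\theta|K_j)/2}\le\frac12\qquad\text{for every $i$ and every stabilizer state }\theta\in K_i .
\end{equation}
Then every $\psi\in\sum_iK_i$ satisfies $\xi(\psi)\le\sqrt{2p\,2^H}\,\|\psi\|$.
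\end{lemma}
\begin{proof}
Define a self-adjoint operator $\Gamma$ on $\bigoplus_iK_i$ by $(\Gamma u)_j=\sum_{i\not\sim j}P_{K_j}u_i$. Give this space the norm $\sum_i\xi_i(u_i)$, where $\xi_i$ is the extent with decompositions restricted to stabilizer states in $K_i$. By Fact~\ref{fact:codes}(a) and \eqref{eq:test}, $\Gamma$ shrinks this norm by a factor of at least $2$. All its eigenvalues therefore lie in $[-1/2,1/2]$.

Since the projectors in a cluster commute, we can write $\psi=\sum_iu_i$ with $u_i\in K_i$ and with the $u_i$ of each cluster mutually orthogonal. Then
$$
\|\psi\|^2=\sum_i\|u_i\|^2+\la u|\Gamma u\ra\ge\frac12\sum_i\|u_i\|^2 .
$$
Now apply \eqref{eq:dim} to each $u_i$ and use Cauchy--Schwarz.
\end{proof}

The next lemma extends the sequential projections of~\cite{Dutt} and the block elimination of~\cite{SL} to terms that occupy several sectors. Let $C_t$ be the supremum of $\xi(\psi)/\|\psi\|$ over nonzero $n$-qubit vectors of rank at most $t$, with $C_0=0$.

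\begin{lemma}\label{lem:elim}
Suppose $\psi$ has a decomposition with $t$ terms, $y$ of which lie in the sum of a set $\Sigma$ of $N$ sectors of a code $K$. Then
$$
\xi(\psi)\le\big(\sqrt{N2^{h(K)}}+4N\,C_{t-y}\big)\|\psi\|.
$$
\end{lemma}
\begin{proof}
Draw $g_1,g_2,\ldots$ independently and uniformly from $G_K$. For $b\in\{\pm1\}^s$ put $Q_b=\prod_{i\le s}(I+b_ig_i)/2$. Call $b$ \emph{live} if it lists the eigenvalues of $g_1,\dots,g_s$ on some sector in $\Sigma$. Let $D_s$ be the set of strings of length $s$ that are not live but whose prefix of length $s-1$ is live. Then $|D_s|\le N$. Almost surely the $g_i$ eventually generate $G_K$, so
$$
\psi=P_\Sigma\psi+\sum_{s\ge1}\sum_{b\in D_s}Q_b\psi
$$
with finitely many nonzero summands, where $P_\Sigma$ projects onto the sum of the sectors in $\Sigma$. Each $Q_b$ here annihilates the $y$ chosen terms, so $Q_b\psi$ has rank at most $t-y$.

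A sector outside $\Sigma$ agrees with some sector of $\Sigma$ on $g_1,\dots,g_{s-1}$ with probability at most $N2^{1-s}$. Hence $\Exp\sum_{b\in D_s}\|Q_b\psi\|^2\le N2^{1-s}\|\psi\|^2$, and Cauchy--Schwarz gives
$$
\Exp\sum_{s\ge1}\sum_{b\in D_s}\|Q_b\psi\|\le\sum_{s\ge1}N2^{(1-s)/2}\|\psi\|\le4N\|\psi\|.
$$
Fix a sequence that meets this bound, and apply \eqref{eq:dim} to $P_\Sigma\psi$.
\end{proof}

Since $C_k$ is nondecreasing, we may assume that $k$ is large. Put $\ell=\lceil2\log(8k)\rceil$, and let $d$ be the least positive integer with $2^{d/2}\ge512d^2\ell^2$. Then $d=O(\log\log k)$ and $d\le\ell$. Set
$$
\rho=4d\ell,\qquad q=8\rho^2,\qquad m=\big\lceil\sqrt{k/d}\,\big\rceil .
$$
These choices give $2k\,2^{-\ell/2}\le1/4$ and $q\,2^{-d/2}\le1/4$.

\begin{lemma}\label{lem:dich}
There is $H=O(dm)$ such that every list of at most $k$ stabilizer states satisfies one of the following.
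\begin{enumerate}[(i)]
\item The states lie in at most $2k$ codes that meet the hypotheses of Lemma~\ref{lem:test}.
\item For some $s\in\{1,\rho\}$, at least $sm$ of the states lie in a sum of at most $4^s$ sectors of a code $K$ with $h(K)\le H$.
\end{enumerate}
\end{lemma}
\begin{proof}
We maintain a partition of the list into \emph{pieces}. Each piece $Y$ has a code $K_Y$ containing its states, and is of one of three kinds.
\begin{itemize}
\item A \emph{free} piece has $1\le|Y|<\ell$ and $h(K_Y)\le d(|Y|-1)$.
\item A \emph{core} may have any size, including zero.
\item A \emph{branch} of a core $Z$ has $1\le|Y|<\ell$ and $K_Y\supseteq K_Z$. Its \emph{depth} $\Delta(K_Y|K_Z)$ is at most $3\ell+d|Y|$, and hence at most $\rho$.
\end{itemize}
A \emph{hub} is a core together with its branches, and always contains at least one state. The clusters are the free pieces and the hubs. There are at most $2k$ pieces. The projectors in a hub commute, since its codes are sums of sectors of the core. For a hub with core $Z$ and set of states $X$ we maintain
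\begin{equation}\label{eq:inv}
\Psi:=h(K_Z)+\frac1{\rho^2}\sum_{\text{branches }Y}\Delta(K_Y|K_Z)\ \le\ 20d|Z|+\frac{2|X|}{\rho}-4\rho .
\end{equation}
Whenever the code of a core is enlarged, we join the new code to each of its branches. By Fact~\ref{fact:codes}(b), no depth increases.

Initially each state is a free piece. Suppose \eqref{eq:test} fails for a stabilizer state $\theta\in K_{Y_0}$. Let $\mathcal Q$ be the set of pieces with $\Delta(\theta|K_Y)\le\ell$, which includes $Y_0$. The pieces outside $\mathcal Q$ contribute at most $1/4$ to \eqref{eq:test}. So $\mathcal Q$ meets at least two clusters. Moreover, either some piece $Y_1$ outside the cluster of $Y_0$ has $\Delta(\theta|K_{Y_1})\le d$, or $|\mathcal Q|\ge q$. We apply the first case below that holds.

\emph{Case 1: $\mathcal Q$ meets two hubs.} Both cores satisfy $\Delta(\theta|K_Z)\le\rho+\ell\le2\rho$. Unite the two cores, join their codes, and keep all branches. By Fact~\ref{fact:codes}(c), the new $\Psi$ exceeds the sum of the old ones by at most $4\rho$. So \eqref{eq:inv} holds.

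\emph{Case 2: a piece $Y_1$ as above exists.} One of $Y_0,Y_1$ is free. Call it $Y$, add its states to the other piece, and join the two codes. By Fact~\ref{fact:codes}(c), the value of $h$ for the receiving piece grows by at most $h(K_Y)+d\le d|Y|$. This preserves the bound on $h$ for a free piece and the bound on depth for a branch. It raises $\Psi$ by at most $d|Y|/\rho^2$ for a branch and by at most $d|Y|$ for a core, so \eqref{eq:inv} is preserved too.

If a free piece $Y'$ now has at least $\ell$ states, declare it a core. Then \eqref{eq:inv} holds because $4\rho\le16d|Y'|$. If a branch $Y'$ now has at least $\ell$ states, merge it into its core. This raises $\Psi$ by at most $3\ell+d|Y'|\le4d|Y'|$, and raises the right side of \eqref{eq:inv} by $20d|Y'|$.

\emph{Case 3: $\mathcal Q$ contains at least $q/2$ free pieces.} Create an empty core with code $\theta$. Make exactly $q/2$ of these pieces its branches, with codes $K_Y\vee\theta$ of depth at most $\ell+d|Y|$. As $|X|\ge q/2=4\rho^2$, we have $\Psi\le|X|/\rho\le2|X|/\rho-4\rho$.

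\emph{Case 4: none of the above.} Then $\mathcal Q$ contains a free piece $Y$ and at least $q/2$ pieces of one hub, with core $Z$. Put $t=\Delta(\theta|K_Z)$. If $t>2\ell$, those $q/2$ pieces are all branches, and we replace $K_Z$ by $K_Z\vee\theta$. This raises $h(K_Z)$ by $t$ and lowers each of their depths by at least $t-\ell\ge t/2$. So $\Psi$ changes by at most $t-qt/(4\rho^2)<0$.

Whether or not this replacement was needed, we now have $\Delta(\theta|K_Z)\le2\ell$. Make $Y$ a branch with code $K_Z\vee K_Y$. Its depth is at most $3\ell+d|Y|$ by Fact~\ref{fact:codes}(c). This raises $\Psi$ by at most $1/\rho$, so \eqref{eq:inv} holds.

Every step reduces the number of clusters. We stop as soon as \eqref{eq:test} holds, or some hub has $|Z|\ge m$ or $|X|\ge\rho m$. At that moment all hubs have $|Z|\le2m+2\ell$ and $|X|\le2\rho m+q\ell$. Since $\ell,\rho,q$ are polylogarithmic in $k$, \eqref{eq:inv} shows that every code has $h=O(dm)$.

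If \eqref{eq:test} holds we have (i). If $|Z|\ge m$ we have (ii) with $s=1$ and $K=K_Z$. If $|X|\ge\rho m$, the states of $X$ occupy at most $k2^\rho\le4^\rho$ sectors of $K_Z$, and we have (ii) with $s=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extent}]
Put $E=2\sqrt k\,2^{H/2+\rho}$. We show by induction on $t\le k$ that $C_t\le E\,2^{5t/m}$. Apply Lemma~\ref{lem:dich} to a decomposition of $\psi$ with $t$ terms. In case (i), Lemma~\ref{lem:test} gives $\xi(\psi)\le E\|\psi\|$. In case (ii) we have $t\ge sm$, and Lemma~\ref{lem:elim} gives
$$
\frac{\xi(\psi)}{\|\psi\|}\le E+4^{s+1}E\,2^{5t/m-5s}\le\big(2^{-5}+2^{2-3s}\big)E\,2^{5t/m}\le E\,2^{5t/m}.
$$
Thus $\log C_k=O(dm+k/m)=O(\sqrt{k\log\log k})$, uniformly in $n$.
\end{proof}

\paragraph{Tomography result.}
Substituting this bound into Theorem~\ref{thm:adgg} proves Theorem~\ref{thm:time}.

\subsection{Tomography with few copies}
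We now prove Theorem~\ref{thm:copies}. We do not know that $\psi$ has inverse-polynomial overlap with any stabilizer state. It does split into nearly orthogonal parts, each lying in a code with few logical qubits. We first find, at a copy cost independent of $n$, a few Paulis that filter out each significant part. Postselecting on learned Paulis is the idea behind stabilizer bootstrapping~\cite{CGYZ}; here the Paulis come from an exhaustive search over a small set of samples. We then learn all the parts in one pass over $O(nk/\eps)+\poly(k/\eps)$ copies.

Fix a small enough absolute constant $c>0$ and put
$$
\tau=c\eps/k,\qquad r=\lceil40\log(1/\tau)\rceil,\qquad\eta=2^{-r/2}\le\tau^{20},\qquad T=kr.
$$
Call an event \emph{rare} if it has probability $O(\tau^3)$. We exclude $O(\tau^{-2})$ rare events in Steps 1--3 below, so these steps succeed with probability at least $2/3$.

The decomposition we need is a version of the clustering in~\cite{SL} that ignores signs. It is used only in the analysis.

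\begin{lemma}\label{lem:parts}
The $k$ terms of $\psi$ can be grouped as $\psi=\sum_a\psi_a$ so that each $\psi_a$ lies in a sector of an isotropic space $S_a$ with $\dim S_a\ge n-T$, and $\rk(S_a,S_b)\ge r$ for $a\ne b$.
\end{lemma}
\begin{proof}
Start with singletons and merge two groups whenever $\rk(S_a,S_b)<r$. The new space is the part of $S_a\cap S_b$ on which the two sectors have equal eigenvalues, and it has codimension at most one in $S_a\cap S_b$. By Fact~\ref{fact:rank} and induction, a group of $j$ terms has a space of dimension at least $n-r(j-1)$.
\end{proof}

Paulis permute sectors. So Fact~\ref{fact:rank} gives, for every operator $P$ that is an average of signed Paulis,
\begin{equation}\label{eq:cross}
|\la\psi_a|P|\psi_b\ra|\le\eta\|\psi_a\|\|\psi_b\|\qquad(a\ne b).
\end{equation}
Taking $P=I$ gives $\sum_a\|\psi_a\|^2\le2$ and $\sum_a\|\psi_a\|\le\sqrt{2k}$. Call $a$ \emph{heavy} if $\|\psi_a\|^2\ge2\tau$. The sector containing a heavy $\psi_a$ has probability at least $(\sqrt{2\tau}-\eta\sqrt{2k})^2\ge\tau$ under $\psi$. The sum of all the parts that are not heavy has squared norm at most $4k\tau$.

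\paragraph{Step 1: finding filters.}
Put $J=12T$ and $M=\lceil8J\tau^{-4}\rceil$. Round $j=1,2,\dots$ uses fresh copies and runs as follows.
\begin{enumerate}
\item Draw $M$ Bell difference samples. A \emph{candidate} is an isotropic subspace of codimension at most $2T$ in the span of some $J$ of them. There are at most $M^J2^{J^2}$ candidates.
\item Estimate $\kappa(A)$ within $\tau^2/4$ for all candidates $A$. Choose a candidate $A_j$ with estimate at least $3\tau^2/4$ and with $\rk(A_j,A_i)\ge r$ for all $i<j$. If there is none, end Step 1.
\item Estimate all sector probabilities of $A_j$ within $\tau^2/16$. Let $\Pi_j$ project onto the sum of the sectors with estimate at least $3\tau^2/16$.
\end{enumerate}
With $\poly(k/\eps)$ copies per round, a wrong estimate is rare. So $\Pi_j$ includes at most $8\tau^{-2}$ sectors, among them all those of probability at least $\tau^2/4$. The omitted sectors contribute at most $\tau^2/4$ to $\kappa(A_j)\ge\tau^2/2$. Together with Fact~\ref{fact:rank}, this gives
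\begin{equation}\label{eq:filters}
\|\Pi_j\psi\|^2\ge\tau/2,\qquad\|\Pi_i\Pi_j\|\le8\tau^{-2}\eta\quad(i\ne j).
\end{equation}
If $s$ filters have been found, then $s\tau/2\le\|\sum_j\Pi_j\|\le1+8s\tau^{-2}\eta$. Hence $s\le3/\tau$.

Define $N_j=\{a:\rk(A_j,S_a)<5T\}$ and $R=T+J\lceil\log M\rceil+r$.

\begin{claim}\label{claim:filters}
Apart from rare events,
\begin{enumerate}[(i)]
\item $\rk(S_a,S_b)\le R$ whenever $a,b\in N_j$, and
\item every heavy $a$ belongs to some $N_j$.
\end{enumerate}
\end{claim}
\begin{proof}
(i) Suppose $\rk(S_a,S_b)>R$. Then $V=S_a^\perp\cap S_b^\perp$ has dimension at most $n+T-R$. If $a,b\in N_j$, the $J$ samples that define $A_j$ span a space of dimension less than $2T+10T=J$ modulo $V$. So some nonempty set of at most $J$ samples from round $j$ has its sum in $V$. Since $\mu(x)\le2^{-n}$, a union bound over sets and pairs shows that this has probability at most $k^2M^J2^{T-R}\le k^22^{-r}$.

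(ii) Suppose that at the start of round $j$ some heavy $a$ lies in no $N_i$ with $i<j$. We show that the round finds a filter. Each sample lies in $S_a^\perp$ with probability at least $\tau^4$, so at least $J$ of them do, except with probability $e^{-J}$. Let $B$ be the span of the first $J$ such samples and put $A=B\cap S_a$. This is a candidate because $\dim(S_a^\perp/S_a)\le2T$. One of its sectors has probability at least $\tau$, so $\kappa(A)\ge\tau^2$.

Fix $i<j$ and reveal the samples in order. Let $B'$ be the span of those seen so far that lie in $S_a^\perp$. While $\rk(B',A_i)<3T$,
$$
\dim\big(S_a^\perp\cap(B'+A_i^\perp)\big)=\dim S_a^\perp-\rk(S_a^\perp,A_i)+\rk(B',A_i)\le n+T-5T+3T=n-T.
$$
The next sample falls in this space with probability at most $2^{-T}$. So, except with probability $M2^{-T}$, each sample in $S_a^\perp$ raises $\rk(B',A_i)$ until it reaches $3T$. Then $\rk(A,A_i)\ge3T-2T\ge r$. This holds for all $i<j$, so $A$ is an admissible choice and Step 1 does not end in this round.
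\end{proof}

\paragraph{Step 2: finding a basis for each filter.}
On a fresh copy of $\psi$, perform the two-outcome measurements $\Pi_1,\Pi_2,\dots$ in turn and stop at the first acceptance. Each takes polynomially many gates: compute the at most $J$ eigenvalues, compare them with the stored list, and uncompute. Outcome $j$ leaves the unnormalized vector
$$
v_j=\Pi_j(I-\Pi_{j-1})\cdots(I-\Pi_1)\psi .
$$
By \eqref{eq:filters}, $\|v_j-\Pi_j\psi\|\le\sum_{i<j}\|\Pi_j\Pi_i\|\le24\tau^{-3}\eta$. So outcome $j$ has probability at least $\tau/4$. For $b\notin N_j$, Fact~\ref{fact:rank} gives $\|\Pi_j\psi_b\|\le3\tau^{-1}\eta\|\psi_b\|$. Hence
\begin{equation}\label{eq:pure}
\Big\|v_j-\Pi_j\sum_{a\in N_j}\psi_a\Big\|\le\tau^{16}.
\end{equation}
In particular $N_j$ is nonempty.

Let $S^{(j)}$ be the subspace of $A_j^\perp\cap\bigcap_{a\in N_j}S_a$ on which the sectors of all the $\psi_a$, $a\in N_j$, have equal eigenvalues. By Claim~\ref{claim:filters}(i) and Fact~\ref{fact:rank},
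$$
\dim S^{(j)}\ge n-t,\qquad\text{where }t:=T+k(T+R+1)+J=O(k^2r^2).
$$
The Paulis in $S^{(j)}$ commute with $\Pi_j$, so the second vector in \eqref{eq:pure} lies in a single sector of $S^{(j)}$. A Bell difference sample from $v_j/\|v_j\|$ therefore lies in $(S^{(j)})^\perp$ with probability at least $(1-4\tau^{31})^4\ge1-\tau^{30}$. This error rate can be much larger than $1/n$, so we need the following robust procedure.

\begin{lemma}\label{lem:basis}
Let $S$ be an unknown isotropic space with $\dim S\ge n-t$, where $t\ge1$. Let $\mu$ be a distribution with $\mu(x)\le2^{-n}$ for all $x$ and $\mu(S^\perp)\ge1-\beta\ge0.99$. From $O(n+t)$ samples one can find, in polynomial time, a Lagrangian $L$ with $\dim(L\cap S)\ge n-3t-16$. The failure probability is $O(t\beta+2^{-t})$.
\end{lemma}
\begin{proof}
Let $B$ be the span of $O(t)$ samples. Except with probability $O(t\beta)$ we have $B\subseteq S^\perp$. By Fact~\ref{fact:fill}, applied modulo $S$, we may also assume $\mu(B+S)\ge0.95$. Write $B=B_0\oplus B_1$ with $B_1=B\cap B^\perp$. The symplectic form is nondegenerate on $B_0$, so $\dim B_0\le2t$. Let $\pi$ be the projection onto $B_0^\perp$ along $B_0$. It maps $B+S$ onto the isotropic space $S_1=B_1+S$.

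Draw $N=C(n+t)$ further samples, for a large even constant $C$, and call those in $B+S$ \emph{good}. Except with probability $2^{-t}$, at least $0.9N$ are good. Apply $\pi$ to all the samples, and discard anticommuting pairs one at a time until none is left. Let $L$ be any Lagrangian containing the remaining vectors. Every discarded pair contains a sample that is not good, so at least $0.8N$ good samples remain.

Next, every set of $N/2$ samples spans dimension more than $n-16$, except with probability
$$
4^N\,2^{-16(N/2-n)}\le4^{-N}.
$$
Indeed, there are at most $4^N$ ways to choose such a set and a basis inside it, and each of its other samples must fall in a subspace of mass at most $2^{-16}$. Since $\dim\ker\pi\le2t$, we get $\dim(L\cap S_1)\ge n-16-2t$. Finally, $S$ has codimension at most $t$ in $S_1$.
\end{proof}

Run the sequential measurement on $O((n+t)/\tau)$ copies of $\psi$ and sort the outputs by $j$. By a Chernoff bound, for each $j$ it is rare to obtain fewer copies of $v_j/\|v_j\|$ than Lemma~\ref{lem:basis} requires. The lemma then gives Lagrangians $L_j$ with
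$$
\dim(L_j\cap S^{(j)})\ge n-t',\qquad t':=3t+16 .
$$
This is the only step in which the number of copies depends on $n$.

\paragraph{Step 3: listing stabilizer states.}
For each $j$, measure $O(t'/\tau^2)$ copies of $\psi$ in the eigenbasis of $L_j$, labelled by $\F_2^n$. The basis states with labels in a nonempty affine subspace $U$ span a code, whose projector we call $P_U$. Let $\mathcal L$ be the list of all stabilizer states in all such codes for which $U$ is the affine span of at most $t'+1$ observed labels. A code with at most $t'$ logical qubits contains $2^{O(t'^2)}$ stabilizer states, so $|\mathcal L|\le2^{\poly(k,\log(1/\eps))}$.

\begin{claim}\label{claim:list}
Apart from rare events, $\psi$ is within distance $\sqrt\eps/2$ of the span of at most $k$ states from $\mathcal L$.
\end{claim}
\begin{proof}
Let $a$ be heavy and choose $j$ with $a\in N_j$. The vector $\psi_a$ lies in a sector of $L_j\cap S^{(j)}$, so its labels lie in an affine space $U_a$ of dimension at most $t'$. Let $U_a'$ be the affine span of the observed labels in $U_a$, and put $D=P_{U_a}-P_{U_a'}$, with $P_\emptyset=0$. Fact~\ref{fact:fill} gives $\la\psi|D|\psi\ra\le\tau^2$. Since $D$ is a projector, \eqref{eq:cross} yields
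$$
\|\psi_a-P_{U'_a}\psi_a\|^2=\la\psi_a|D|\psi_a\ra\le\sum_b\la\psi_b|D|\psi_b\ra\le\tau^2+4k\eta\le4\tau^2 .
$$
So $\sum_{a\text{ heavy}}P_{U'_a}\psi_a$ is within $2\sqrt{k\tau}+2k\tau\le\sqrt\eps/2$ of $\psi$. By Fact~\ref{fact:codes}(a), each original term contributes to this sum a multiple of one state in $\mathcal L$.
\end{proof}

\paragraph{Step 4: choosing the output.}
For each span $V$ of at most $k$ states from $\mathcal L$, take an orthonormal basis $(e_i)$. Use classical shadows to estimate the real and imaginary parts of all entries $\la e_i|\psi\ra\la\psi|e_j\ra$ within $\eps/(8k)$. The number of copies is logarithmic in the number of spans, so $\poly(k/\eps)$ copies serve all of them. This estimates $|\la\psi|\phi\ra|^2$ within $\eps/4$ for every unit vector $\phi$ in every $V$. Compute the top eigenvector of each estimated matrix, and output the one with the largest eigenvalue. By Claim~\ref{claim:list} its fidelity is at least $1-3\eps/4$.

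Inner products of stabilizer states can be computed exactly in polynomial time~\cite{BG}, and Gram--Schmidt orthogonalization can be done exactly over $\mathbb Q(e^{i\pi/4})$. Normalizations and eigenvectors need only $\poly(n,k,\log(1/\eps))$ bits of precision to keep the fidelity above $1-\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:copies}]
Run Steps 1--3 independently $O(\log(2/\delta))$ times, abandoning any run that exceeds the bounds above. With probability at least $1-\delta/2$, some run satisfies Claim~\ref{claim:list}. Run Step 4 once, with failure probability $\delta/2$, on the spans produced by all the runs.

Each run of Step 2 uses $O((n+t)/\tau)=O(nk/\eps)+\poly(k/\eps)$ copies. The other steps use $\poly(k/\eps)\log(2/\delta)$ copies in total. Every measurement has a circuit of size $\poly(n,k,1/\eps)$. The classical time is dominated by the enumerations in Steps 1, 3 and 4, which have size $2^{\poly(k,\log(1/\eps))}$ per run.
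\end{proof}

\subsection{Lower bound on the number of copies}
We use the standard Holevo--Fano method for tomography, as in~\cite{HHJWY}.

\begin{proposition}\label{prop:lower}
Let $n$ be large, $2\le k\le2^{n/2-1}$ and $2^{-n}\le\eps\le1/60$. Learning every $n$-qubit state of stabilizer rank at most $k$ to fidelity $1-\eps$, with probability at least $2/3$, requires $\Omega(nk/\eps)$ copies.
\end{proposition}
\begin{proof}
Put $\gamma=30\eps$ and consider the states
$$
\sqrt{1-\gamma}\,|0\ra|0\cdots0\ra+\sqrt{\frac{\gamma}{k-1}}\,\sum_{i=1}^{k-1}|i\ra|\phi_i\ra ,
$$
where the first register has $\lceil\log k\rceil$ qubits. Each $\phi_i$ ranges over the $Q\ge2^{n^2/8}$ stabilizer states of the second register, with one fixed phase for each. A greedy choice gives at least $(Q/4)^{(k-1)/2}=2^{\Omega(kn^2)}$ tuples, any two of which differ in at least half of their positions.

Distinct stabilizer states have overlap at most $1/\sqrt2$. So the chosen states have pairwise overlap at most $1-\gamma/7$, and pairwise trace distance more than $2\sqrt\eps$. A successful learner thus identifies a uniformly random one of them, and by Fano's inequality it obtains $\Omega(kn^2)$ bits of information.

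The average state has weight $1-\gamma$ on a single vector, so its entropy is at most $\gamma\log(e/\gamma)+\gamma n=O(\eps n)$. By Holevo's bound and subadditivity of entropy, $N$ copies yield $O(N\eps n)$ bits. Hence $N=\Omega(nk/\eps)$.
\end{proof}

\section{Discussion}\label{sec:discussion}
For $k\ge2$ and $\eps\le1/60$, the copy complexity of rank-$k$ tomography is $\Theta(nk/\eps)$ once $n$ exceeds a fixed polynomial in $k/\eps$. Using Theorem~\ref{thm:copies} when $\eps\ge2^{-k}$ and Theorem~\ref{thm:time} otherwise, we also get $\poly(n,k,1/\eps)$ copies and $\poly(n,1/\eps)\,2^{\poly(k)}$ time for all parameters. What remains of the question in~\cite{Dutt} is the classical running time. A bound $\xi(\psi)\le\poly(k)$ would settle it, but we do not know how to lower the power $1/2$ of $k$ in Theorem~\ref{thm:extent}.

Theorem~\ref{thm:extent} also sharpens the rank bounds of~\cite{Dutt,SL} for weak approximations of the magic state $|T\ra=(|0\ra+e^{i\pi/4}|1\ra)/\sqrt2$. Those bounds are $\Omega(n)$ and $\Omega(n^2/\log n)$, respectively.

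\begin{corollary}
Fix $\alpha>\cos^2(\pi/8)$. A state with fidelity at least $\alpha^n$ to $|T\ra^{\otimes n}$ has stabilizer rank $\Omega(n^2/\log\log n)$.
\end{corollary}
\begin{proof}
No stabilizer state has overlap more than $\cos^n(\pi/8)$ with $|T\ra^{\otimes n}$~\cite{BBC}. So the given state has extent at least $(\sqrt\alpha/\cos(\pi/8))^n$, and Theorem~\ref{thm:extent} applies.
\end{proof}

Exponential lower bounds are now known for exact decompositions~\cite{LZ} and for $\alpha$ close to $1$~\cite{LR}. Their proofs use the product structure of the target state. It would be interesting to know whether those methods can bound the extent of an arbitrary state of low rank.

\end{document}
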